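\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\corr}{Corr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\unif}{Unif}
\DeclareMathOperator{\disp}{Disp}
\newcommand{\adisp}{\overline{\disp}}

\title{Reference Distributions for Coupling Designs:\\ When Optimal Transport Preserves Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupling designs of Cytrynbaum and S\"avje (2026) draw dispersed points in a cube and carry them to the treatment space by a Brenier map. We ask whether the treatments are then still dispersed. The answer depends on a choice that is immaterial in one dimension: the reference distribution being transported. With a Gaussian reference and the Gaussian copula, matched units receive treatments that are farther apart in mean square than independent draws, for every treatment distribution. No other light-tailed reference with iid coordinates has this property in all dimensions, and with Latin hypercube sampling none does. For log-concave treatments, including the uniform distribution on any convex set, Gaussian pairs have average dispersion at least $3/5$ in every dimension. No pair design can guarantee more than $\pi^2/6-1\approx0.645$. For the cube, we bound the worst-case loss uniformly in the dimension, and show that with large tuples the transport step halves the exponent of the attainable rate.
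\end{abstract}

\section{Introduction}

Suppose two well-matched units are each to receive a cash grant drawn from a distribution $F$ on the line. Giving them $F^{-1}(U)$ and $F^{-1}(1-U)$ for a single uniform draw $U$ makes their grants negatively correlated, whatever $F$ may be (Hoeffding, 1940). The quantile function is increasing, so a low rank and a high rank become a small grant and a large grant. Nothing depends on the ranks being uniform. Opposite normal scores, passed through the increasing map onto $F$, give the same design.

Now suppose the treatment is a vector, such as a bundle of transfers under a budget constraint or a catalog item described by $m$ features. Cytrynbaum and S\"avje (2026), henceforth CS, extend the construction to such treatments. They match units into groups of $k$, draw $k$ dispersed points in $[0,1]^m$, and apply the Brenier map from the cube to $F$. The resulting efficiency gain factors into match quality and the dispersion of the assigned treatments. The Brenier map is chosen because it is cyclically monotone, which is expected to carry dispersion over from the cube. However, the dispersion guarantees in CS for transported couplings are univariate.

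This paper asks whether the expectation is correct when $m\ge2$, and whether the cube is the right distribution to start from. The answer has three parts.
\begin{enumerate}
\item Section \ref{s:gauss} replaces the cube by a Gaussian reference. The resulting design disperses every treatment distribution. On convex treatment spaces, its average dispersion is at least $\frac45-\frac1{5(k-1)}$, regardless of their dimension and shape. For pairs, this is within $0.045$ of the best guarantee any design could give. A linear change of features extends the guarantee from the average to every linear function, up to an arbitrarily small loss.
\item Section \ref{s:unique} shows that the Gaussian choice is forced. For every $k$, it is the only light-tailed reference with iid coordinates under which the Gaussian copula always preserves dispersion. Latin hypercube sampling has no such reference. When matched units draw from different catalogs, uniqueness holds already in the plane.
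\item Section \ref{s:cube} returns to the cube. Antithetic pairs can be positively correlated after transport, but never by as much as $0.47$, and they retain a dimension-free gain on whitened convex spaces. For large tuples, the best worst-case rate is $k^{-1/m}$. Shifted lattices can be unboundedly worse than independent assignment once $m\ge3$.
\end{enumerate}

\subsection{Related Literature}

Casarin et al.\ (2024) review antithetic constructions on the cube. The literature on complete mixability asks when some coupling of given marginals has a constant sum (Wang, 2015). We study instead what one fixed recipe delivers across all marginals. Cytrynbaum (2026) studies the limits imposed by the dimension of the covariates, whereas the dimension here is that of the treatment.

Brenier maps serve as multivariate quantile functions under several references (Ekeland et al., 2012; Chernozhukov et al., 2017). Deb et al.\ (2021) show that a Gaussian reference has efficiency advantages for rank tests, a parallel to our results in a different problem.

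The sign statements in Theorem \ref{t:gauss} follow directly from Gaussian interpolation, a classical device (Pitt, 1977) that Hu (1997) applied to convex functions. We claim no novelty for that step. Bobkov et al.\ (2001) show that an exact covariance representation of this kind singles out Gaussian measures. Our converse results assume only a sign, and only for gradients of convex functions.

Theorem \ref{t:convex} differentiates the Monge--Amp\`ere equation, as in Caffarelli (2000) and Kolesnikov (2014). Its strategy, which bounds third derivatives by the Hessian using their symmetry, comes from the work of Chen and Klartag (2026) and Letwin (2026) on moment maps. We apply it to the Gaussian Brenier map, where the estimate becomes a statement about the principal directions of the design. For comparison, combining Theorem \ref{t:gauss}(b) with the slicing theorem (Klartag and Lehec, 2025) gives an unspecified constant for whitened treatments. Even the sharp form of that entropy bound would give only $e/(2\pi)\approx0.43$.

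The lower bounds for large tuples rest on known phenomena: halfspace discrepancy (Alexander, 1990) and the concentration of lattices on parallel hyperplanes (Marsaglia, 1968).

\section{Overview and Illustrative Examples}

\subsection{Transport Designs}

Throughout, $F$ is a distribution on $\R^m$ with finite covariance matrix $\Sigma\ne0$. A \emph{reference} $\nu$ is a distribution on $\R^m$ with a density and finite second moment. The Brenier map $T$ is the $\nu$-a.e.\ unique gradient of a convex function that pushes $\nu$ to $F$ (Brenier, 1991). In particular, every square-integrable gradient of a convex function is the Brenier map of its own image law.

A \emph{transport design} draws an exchangeable tuple $(\xi_i)_{i=1}^k$ with marginals $\nu$ and sets $D_i=T(\xi_i)$. Translating or dilating the reference tuple does not change the design. CS take $\nu=\unif[0,1]^m$. Two of their couplings, the Gaussian copula and Latin hypercube sampling (LHS), act independently across coordinates. Applying a univariate quantile function to each coordinate adapts either one to any reference $\nu_0^{\otimes m}$.

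\begin{defn}[Gaussian Design]
Let $\rho=-1/(k-1)$. Draw jointly Gaussian $Z_1,\dots,Z_k\sim N(0,I_m)$ with $\cov(Z_i,Z_j)=\rho I_m$ for $i\ne j$. Set $D_i=T(Z_i)$, where $T$ is the Brenier map from $N(0,I_m)$ to $F$.
\end{defn}

This is the Gaussian copula of CS without the rank transform. On a finite catalog, unit $i$ receives the item $d_r$ maximizing $d_r'Z_i-\alpha_r$, with the constants $\alpha_r$ calibrated to reproduce $F$. The calibration is a semi-discrete transport problem, as it is for the cube.

\subsection{Average Dispersion}

The dispersion of a scalar function is $\disp(\phi)=-(k-1)\corr(\phi(D_1),\phi(D_2))$. To measure how spread out the treatments themselves are, we average over coordinates.

\begin{defn}[Average Dispersion]
For independent $D,\tilde D\sim F$, let
\[
\adisp=-(k-1)\frac{\tr\cov(D_1,D_2)}{\tr\Sigma}=(k-1)\left(\frac{E|D_1-D_2|^2}{E|D-\tilde D|^2}-1\right).
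\]
\end{defn}

Thus $\adisp>0$ exactly when matched units receive treatments farther apart in mean square than independent draws. It also measures efficiency. Let $\hat\theta=n^{-1}\sum_ia_i(D_i-ED)$ for fixed scalars $a_i$. This is the sample covariance between the treatment and a covariate when the $a_i$ are its centered values. Summing Theorem 4.4 of CS over coordinates gives
\begin{equation}\label{e:eff}
1-\frac{\tr\var(\hat\theta)}{\tr\var_{iid}(\hat\theta)}=\adisp\times Q_k,
\end{equation}
where $Q_k$ is their match quality coefficient.

\textbf{Pooled Matching.} In the application of CS, matched savers may live in different villages, each with its own catalog and Brenier map. Let $\nu$ be symmetric about its mean, and let $\xi^*$ be the reflection of $\xi\sim\nu$. The worst-case correlation of an antithetic pair is
\[
r(\nu)=\sup_{F_1,F_2}\frac{\tr\cov(T_1(\xi),T_2(\xi^*))}{(\tr\Sigma_1\,\tr\Sigma_2)^{1/2}}.
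\]
If $m=1$, then $r(\nu)\le0$ by monotonicity.

\subsection{Illustrative Examples}

Cyclic monotonicity alone gives no such guarantee.

\begin{ex}[The Square]\label{x:square}
Let $\nu=\unif[-1,1]^2$, $a=(2,1)$ and $b=(-2,1)$. Take $T_1(u)=a\one(a'u>2)$ and $T_2(u)=b\one(b'u>2)$. The events $\{a'\xi>2\}$ and $\{-b'\xi>2\}$ are disjoint and each has probability $1/16$. Since $a'b=-3$, the correlation is $+1/25$.
\end{ex}

\begin{ex}[Spherical Ranks]\label{x:sphere}
Let $\xi=R\Theta$, with $R\sim\unif[0,1]$ independent of a uniform direction $\Theta$, as in Chernozhukov et al.\ (2017). Let $T$ be the gradient of $(u_1+m^{-1/4}(|u|-1/2))_+$. Since $\xi_1=O_p(m^{-1/2})$, we have $T(\xi)-e_1\one(R>1/2)\to0$ in $L^2$ as $m\to\infty$. Antithetic partners receive nearly identical treatments, and $\adisp\to-1$.
\end{ex}

\begin{ex}[A Small Coordinate]\label{x:small}
Let $\nu=N(0,I_2)$ and let $T$ be the gradient of $\frac12(|z_1|+\epsilon z_2)_+^2$. Its second coordinate divided by $\epsilon$ tends to the even function $|z_1|$ as $\epsilon\to0$. For pairs, the dispersion of that coordinate tends to $-1$. A guarantee for every linear function must therefore depend on how the features are scaled.
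\end{ex}

\section{The Gaussian Reference}\label{s:gauss}

\subsection{General Treatment Spaces}

\begin{thm}[Preservation]\label{t:gauss}
For every $m$, every $k\ge2$ and every $F$, the Gaussian design has the following properties.
\begin{enumerate}
\item[(a)] $\adisp>0$.
\item[(b)] If $F$ has a density with finite entropy $h(F)$, then $\adisp\ge me^{2h(F)/m}/(2\pi e\tr\Sigma)$.
\item[(c)] For the Brenier maps of any two distributions, $\tr\cov(T_1(Z_1),T_2(Z_2))\le0$.
\end{enumerate}
\end{thm}

Part (b) allows arbitrary constraints. If $F$ is uniform on a subset of $[0,1]^m$ with volume $v$, then $\tr\Sigma\le m/4$, so $\adisp\ge0.23\,v^{2/m}$. Some condition on $F$ is needed for a quantitative bound. If $F$ is uniform on the $m$ coordinate vectors, then $\tr\cov(D_1,D_2)\ge-1/m$, so every design has $\adisp\le(k-1)/(m-1)$.

\subsection{Convex Treatment Spaces}

The principal directions of the Gaussian design are the Hermite spaces. Let $T_{[n]}$ be the projection of $T$ on Hermite polynomials of total degree $n$, with weight $w_n=E|T_{[n]}(Z)|^2/\tr\Sigma$. The weights with $n\ge1$ sum to one, and
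\begin{equation}\label{e:herm}
\adisp=\sum_{n\ge1}\rho^{n-1}w_n.
\end{equation}
CS caution that the Gaussian copula mainly disperses the linear component. Our main bound shows that on a convex treatment space, this component carries at least four fifths of the variance.

\begin{thm}[Dimension-Free Dispersion]\label{t:convex}
Let $F$ be log-concave on $\R^m$. Then
\begin{equation}\label{e:weights}
w_1\ge\sum_{n\ge2}n(3n-4)w_n=4w_2+15w_3+32w_4+\cdots.
\end{equation}
In particular $w_1\ge4/5$, and the Gaussian design has
\begin{equation}\label{e:main}
\adisp\ge\frac45-\frac1{5(k-1)}\ge\frac35.
\end{equation}
\end{thm}

The theorem covers the uniform distribution on any bounded set defined by convex constraints. It requires no symmetry and no standardization. By \eqref{e:eff}, pairs with positive match quality capture at least $60\%$ of the gain that perfect dispersion would give them.

\begin{remark}[Near Optimality]
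Let $F$ have independent $\mathrm{Exp}(1)$ coordinates. By Hoeffding's bound, each coordinate has correlation at least $E[\log U\log(1-U)]-1=1-\pi^2/6$ under any pair design. Hence, in every dimension,
\[
0.6\le\inf_{F\text{ log-concave}}\ \sup_{\text{pair designs}}\adisp\le\pi^2/6-1<0.645.
\]
\end{remark}

\subsection{From Averages to Every Direction}

Given an invertible matrix $B$, the \emph{rescaled design} runs the Gaussian design for the law of $BD$ and multiplies the results by $B^{-1}$. Its marginal is still $F$. A suitable $B$ removes the problem in Example \ref{x:small}.

\begin{thm}[Rescaling]\label{t:rescale}
Let $\Sigma\succ0$ and $k\ge2$. There is a rescaled design under which every nonzero linear function has positive dispersion. If $F$ is log-concave and $\epsilon>0$, there is one under which every nonzero linear function has dispersion at least $\frac45-\frac1{5(k-1)}-\epsilon$.
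\end{thm}

The matrix depends on $F$, $k$ and $\epsilon$, but not on the outcomes.

\section{Uniqueness of the Gaussian Reference}\label{s:unique}

Fix $k$ and either the Gaussian copula or LHS. Say that a univariate distribution $\nu_0$ \emph{preserves dispersion} if the design with reference $\nu_0^{\otimes m}$ has $\adisp\ge0$ for every $m$ and every finitely supported $F$.

\begin{thm}[Uniqueness]\label{t:unique}
Let $k\ge2$. Suppose $\nu_0$ has a density and $\int e^{sx}d\nu_0(x)<\infty$ for all $s\in\R$.
\begin{enumerate}
\item[(a)] Under the Gaussian copula, $\nu_0$ preserves dispersion if and only if it is normal.
\item[(b)] Under LHS, $\nu_0$ does not preserve dispersion.
\end{enumerate}
\end{thm}

In particular, for every $k$, each of these couplings on the cube places matched units closer together than independent assignment does on some finite catalog. The proof uses many dimensions and does not show that the loss is large. With pooled matching, two dimensions suffice and the tail condition is unnecessary.

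\begin{thm}[Pooled Matching]\label{t:pooled}
Let $m\ge2$ and let the reference $\nu$ be symmetric about its mean. Then $r(\nu)\le0$ if and only if $\nu=N(\mu,\sigma^2I_m)$ for some $\mu$ and $\sigma$.
\end{thm}

\section{Analysis of the Cube}\label{s:cube}

\subsection{Dimension-Free Bounds}

The collapse in Example \ref{x:sphere} cannot occur on the cube.

\begin{thm}[Bounded Loss]\label{t:cube}
Let $q_0=\pi/\sinh\pi$. For every $m\ge2$,
\[
\frac1{25}\le r(\unif[0,1]^m)\le\frac{1+q_0}{3-q_0}<0.47.
\]
\end{thm}

The cube also inherits part of the Gaussian guarantee once the features are whitened. The next result concerns the designs of CS as they define them.

\begin{thm}[Convex Spaces on the Cube]\label{t:cubeconvex}
Let $F$ be log-concave with $\Sigma=I_m$, and let $\nu=\unif[0,1]^m$. Then antithetic pairs have $\adisp\ge1/5$, and LHS has $\adisp\ge3/5-2/k$.
\end{thm}

\subsection{Large Tuples}

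For $m=1$, CS show that LHS and shifted lattices have dispersion tending to one, uniformly over functions with bounded total variation and variance bounded away from zero. To examine the multivariate analogue, let $G$ be a coupling of $k$ uniform points on the cube and define
\[
\mathcal V(G)=\sup_{F,\phi}\ k\var\Big(k^{-1}\sum_i\phi(D_i)\Big)=\sup_{F,\phi}\ \var_F(\phi)\,(1-\disp(\phi)).
\]
Here $\phi$ is $1$-Lipschitz and the support of $F$ has diameter at most one. Independent assignment has $\mathcal V=1/4$.

\begin{thm}[Rates]\label{t:rates}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] Every $G$ has $\mathcal V(G)\ge(4k)^{-1/m}/(4\pi m)$.
\item[(b)] Suppose $k=\ell^m$ and $G$ draws one point independently from each cube of side $1/\ell$, in random order. Then $\mathcal V(G)\le m^{3/2}k^{-1/m}/4$.
\item[(c)] LHS has $\mathcal V(G)\ge1/12$.
\item[(d)] A shifted lattice with any generating vector has $\mathcal V(G)\ge k^{1-2/m}/(2\pi^2m)$.
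\end{enumerate}
The lower bounds already hold for two-point catalogs and linear $\phi$.
\end{thm}

Stratifying $F$ along a Hilbert curve attains the rate $k^{-2/m}$ (Li et al., 2022). Choosing the coupling first and transporting it afterward therefore costs half the exponent. Part (d) shows that the poor cases for lattices need no oscillating response, since a single boundary between two items can produce them.

\begin{remark}[Scrambled Nets]
A scrambled $(0,j,m)$-net in base $b$ integrates step functions on the grid with $\ell=b^{\lfloor j/m\rfloor}$ exactly. On the residual, its variance is at most $e$ times the iid variance (Owen, 1997). By the proof of (b), such nets attain the rate $k^{-1/m}$.
\end{remark}

\section{Concluding Remarks}

With multivariate treatments, the reference distribution is part of the design. Transporting Gaussian scores guarantees positive average dispersion for every treatment distribution, and a nearly minimax amount for pairs on convex spaces. The cube lacks the first guarantee, although its loss is bounded uniformly in the dimension.

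Three questions remain open. We do not know whether $3/5$ can be raised to $\pi^2/6-1$, which would make the exponential distribution the exact worst case in every dimension. The bounds in Theorem \ref{t:cube} are far apart. Finally, Theorem \ref{t:rescale} obtains its matrix from a fixed point argument and gives no efficient way to compute it.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10.

Bobkov, S., F. G\"otze and C. Houdr\'e (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.

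Casarin, R., R. Craiu, L. Frattarolo and C. Robert (2024). Living on the edge: an unified approach to antithetic sampling. \emph{Statist. Sci.} 39.

Chen, Y. and B. Klartag (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Chernozhukov, V., A. Galichon, M. Hallin and M. Henry (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45.

Cordero-Erausquin, D. and A. Figalli (2019). Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Cytrynbaum, M. and F. S\"avje (2026). Coupling designs for randomized experiments with complex treatments. arXiv:2604.09858.

Deb, N., B. Bhattacharya and B. Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. Preprint.

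Ekeland, I., A. Galichon and M. Henry (2012). Comonotonic measures of multivariate risks. \emph{Math. Finance} 22.

Hoeffding, W. (1940). Masstabinvariante Korrelationstheorie. \emph{Schriften Math. Inst. Univ. Berlin} 5.

Hu, Y. (1997). It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities. \emph{J. Theoret. Probab.} 10.

Klartag, B. and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35.

Kolesnikov, A. (2014). Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Li, Y., W. Wang, K. Deng and J. Liu (2022). Stratification and optimal resampling for sequential Monte Carlo. \emph{Biometrika} 109.

Marsaglia, G. (1968). Random numbers fall mainly in the planes. \emph{Proc. Natl. Acad. Sci.} 61.

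McCann, R. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128.

Owen, A. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34.

Pitt, L. (1977). A Gaussian correlation inequality for symmetric convex sets. \emph{Ann. Probab.} 5.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Wang, R. (2015). Current open questions in complete mixability. \emph{Probab. Surv.} 12.
\par}

\appendix
\section{Proofs}

We use two standard facts repeatedly.

\textbf{Stability.} If $F_n\to F$ weakly with convergent second moments, then the Brenier maps from a fixed reference converge in $L^2(\nu)$. Convergence in probability is Corollary 5.23 of Villani (2009), and the $L^2$ norms converge by assumption.

\textbf{Hermite Expansions.} Let $Z,Z_r\sim N(0,I_m)$ be jointly Gaussian with cross-covariance $rI_m$, and let $\langle\cdot,\cdot\rangle$ denote the Gaussian $L^2$ inner product. Then
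\[
\cov(f(Z),g(Z_r))=\sum_{n\ge1}r^n\langle f_{[n]},g_{[n]}\rangle,
\]
which gives \eqref{e:herm}. Differentiation lowers the degree by one, and $\langle\nabla f_{[n]},\nabla g_{[n]}\rangle=n\langle f_{[n]},g_{[n]}\rangle$.

We write $\varphi$ for the standard normal density in any dimension, and $|\cdot|$ for the Euclidean norm of any array.

\subsection{Proofs for Section \ref{s:gauss}}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
For $0<s<1$, let $P_sf(z)=Ef(sz+\sqrt{1-s^2}Z)$. If $T=\nabla\psi$ with $\psi$ convex, then $P_sT$ is the gradient of the smooth convex function $s^{-1}P_s\psi$. Its Hermite components are $s^nT_{[n]}$, so its Jacobian $J^s\succeq0$ is square integrable.

For two Brenier maps, put $g(r)=\tr\cov(T_1(Z),T_2(Z_r))$. The Hermite expansion gives
\begin{equation}\label{e:interp}
\frac{d}{dr}\,g(s^2r)=E\tr\big(J_1^s(Z)J_2^s(Z_r)\big)\ge0.
\end{equation}
Letting $s\to1$ shows that $g$ is nondecreasing on $[-1,1]$. Since $g(0)=0$, this proves (c).

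Now let $T_1=T_2=T$. Then $g$ is continuous on $[-1,1]$ and analytic in the interior, with $g(1)=\tr\Sigma>0$. It cannot be constant on an interval, so $g(\rho)<0$. This proves (a).

For (b), use $\tr(AB)\ge m(\det A\det B)^{1/m}$ for $A,B\succeq0$ and then Jensen's inequality. The expectation in \eqref{e:interp} is at least $m\exp(\frac2mE\log\det J^s)$. Let $J$ be the almost everywhere Hessian of $\psi$. The distributional Hessian dominates $J$, so $J^s\succeq sP_sJ$. By concavity,
\[
E\log\det J^s\ge m\log s+E\log\det J.
\]
If $f$ is the density of $F$, then $\varphi=f(T)\det J$ almost everywhere (McCann, 1997). Hence $E\log\det J=h(F)-\frac m2\log(2\pi e)$. Integrating \eqref{e:interp} over $[\rho,0]$ and letting $s\to1$ gives $-g(\rho)\ge|\rho|\,me^{2h(F)/m}/(2\pi e)$, which is (b).
\end{proof}

\begin{lem}[Third Derivatives]\label{l:third}
Let $F$ have density $e^{-V}$, with $V$ smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha,\beta>0$. Let $J$ be the Jacobian of the Gaussian Brenier map. Then $3E|\nabla J(Z)|^2\le E|J(Z)|^2$.
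\end{lem}

\begin{proof}
Under these conditions $T=\nabla\psi$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). The contraction theorem of Caffarelli (2000), applied to $T$ and its inverse, gives $\beta^{-1/2}I\preceq J\preceq\alpha^{-1/2}I$.

Write $J^{ab}$ for the entries of $J^{-1}$. Subscripts on $\psi$ and $V$ denote derivatives, those of $V$ being evaluated at $T(z)$, and repeated indices are summed. Differentiating $\log\det J=\log\varphi+V(T)$ gives
\begin{equation}\label{e:ma}
J^{ab}\psi_{abi}=-z_i+V_a\psi_{ai}.
\end{equation}
Define $Lf=J^{ab}\partial_{ab}f-V_a\partial_af$. By \eqref{e:ma}, $\partial_a(\varphi J^{ab})=-\varphi V_b$. Thus $Lf=\varphi^{-1}\partial_a(\varphi J^{ab}\partial_bf)$, so $L$ is symmetric for the Gaussian measure. Differentiating \eqref{e:ma} once more gives
\[
LJ_{ij}=-\delta_{ij}+J^{ac}J^{bd}\psi_{abi}\psi_{cdj}+(J\,\nabla^2V\,J)_{ij}.
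\]
The last matrix is positive semidefinite. By the product rule,
\[
\tfrac13L\tr J^3=\tr(J^2LJ)+J^{ab}\tr\big((J\,\partial_aJ+\partial_aJ\,J)\,\partial_bJ\big).
\]
At a fixed point, rotate coordinates so that $J$ is diagonal with entries $\lambda_i$. Since $\psi_{ijl}$ is symmetric in its indices, the last two displays give
\begin{equation}\label{e:amgm}
\tfrac13L\tr J^3\ge-|J|^2+\sum_{i,j,l}\psi_{ijl}^2\left(\frac{\lambda_l^2}{\lambda_i\lambda_j}+\frac{\lambda_i}{\lambda_l}+\frac{\lambda_j}{\lambda_l}\right)\ge-|J|^2+3|\nabla J|^2.
\end{equation}
The second inequality is AM--GM, as the three ratios have product one.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. Put $\chi_n(z)=\chi(z/n)$. Since $J^{-1}$ is bounded and $\nabla V(T)$ is Lipschitz, $|L\chi_n|\le C(1+|z|)/n$. Therefore $E[\chi_nL\tr J^3]=E[\tr J^3\,L\chi_n]\to0$. Multiply \eqref{e:amgm} by $\chi_n$, take expectations, and apply Fatou's lemma.
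\end{proof}

\begin{proof}[Proof of Theorem \ref{t:convex}]
First let $F$ be as in Lemma \ref{l:third}. The Hermite expansion gives
\[
E|J|^2=\tr\Sigma\sum_nnw_n,\qquad E|\nabla J|^2=\tr\Sigma\sum_nn(n-1)w_n.
\]
Both are finite, and the lemma says that $\sum_nn(3n-4)w_n\le0$. This is \eqref{e:weights}.

For general log-concave $F$, convolve with $N(0,\epsilon I)$. The potential of the result is smooth, with Hessian between $0$ and $\epsilon^{-1}I$. Multiply its density by $e^{-\epsilon|d|^2}$ and normalize. These distributions satisfy the conditions of the lemma and converge to $F$ with second moments as $\epsilon\to0$. Each $w_n$ converges by stability, so \eqref{e:weights} holds for $F$ by Fatou's lemma.

Every coefficient on the right of \eqref{e:weights} is at least $4$, so $w_1\ge4(1-w_1)$. Finally, $\rho^{n-1}\ge\rho$ for $n\ge2$, so \eqref{e:herm} gives $\adisp\ge w_1-(1-w_1)/(k-1)$. This proves \eqref{e:main}.
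\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rescale}]
After an affine change of variables, assume $ED=0$ and $\Sigma=I$. For $W\succeq0$ with $\tr W=1$, let $S^W$ be the Gaussian Brenier map onto the law of $W^{1/2}D$, and let $\delta(W)$ be its average dispersion. By stability, $\delta$ is continuous on this compact set. Its minimum $\delta_*$ is positive by Theorem \ref{t:gauss}. If $F$ is log-concave, then so are its linear images, and $\delta_*$ satisfies the bound \eqref{e:main}.

For $W\succ0$, define
\[
T^W=W^{-1/2}S^W,\qquad A(W)=\sum_{n\ge1}\rho^{n-1}E\big[T^W_{[n]}(T^W_{[n]})'\big].
\]
For a unit vector $c$, the dispersion of $c'D$ under this rescaled design is $c'A(W)c$. The map $A$ is continuous, $A(W)\preceq I$, and $\tr(WA(W))=\delta(W)$.

Fix $0<\eta<\delta_*/m$ and let $\mathcal W=\{W\succeq\eta I:\tr W=1\}$. Let $\Pi$ be the Euclidean projection on $\mathcal W$. By Brouwer's theorem, $W\mapsto\Pi(W-A(W))$ has a fixed point $W$. The variational inequality for projections gives
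\[
\tr(\tilde WA(W))\ge\tr(WA(W))\ge\delta_*\qquad\text{for all }\tilde W\in\mathcal W.
\]
Taking $\tilde W=\eta I+(1-m\eta)cc'$ yields $c'A(W)c\ge\delta_*-m\eta>0$. Since $\eta$ may be arbitrarily small, both claims follow.
\end{proof}

\subsection{Proofs for Section \ref{s:unique}}

\begin{proof}[Proof of Theorem \ref{t:unique}]
Sufficiency in (a) is Theorem \ref{t:gauss}. For the rest, suppose $\nu_0$ preserves dispersion, and center it. Let $(X,Y)$ be the first coordinates of $\xi_1$ and $\xi_2$. Define
\[
M(s)=Ee^{sX},\qquad \kappa(s,t)=\log\frac{Ee^{sX+tY}}{M(s)M(t)}.
\]

\emph{Step 1: A necessary identity.} By stability, $\adisp\ge0$ extends from finite catalogs to all $F$. For $a,b\in\R^m$, let $K(a,b)=\sum_j\kappa(a_j,b_j)$, and let $T$ be the gradient of the convex function
\[
\psi(x)=\frac{e^{a'x}}{\prod_jM(a_j)}+\frac{e^{b'x}}{\prod_jM(b_j)}.
\]
Independence across coordinates gives
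\begin{align*}
\tr\cov(D_1,D_2)&=|a|^2(e^{K(a,a)}-1)+|b|^2(e^{K(b,b)}-1)+2a'b\,(e^{K(a,b)}-1)\\
&\ge-|a|^2-|b|^2+2a'b\,(e^{K(a,b)}-1).
\end{align*}
Suppose $a'b>0$ and $K(a,b)>0$. Repeating both vectors $N$ times turns the lower bound into $N[-|a|^2-|b|^2+2a'b(e^{NK(a,b)}-1)]$. This is positive for large $N$, a contradiction.

Thus no finite sum of vectors $(st,\kappa(s,t))$ lies in the open positive quadrant. Neither does any nonnegative combination of them, by rational approximation and scaling. Separating this convex cone from the quadrant gives $\alpha,\beta\ge0$, not both zero, with $\alpha st+\beta\kappa(s,t)\le0$ for all $s,t$. Necessarily $\beta>0$. With $c=\alpha/\beta$, the function $t\mapsto\kappa(s,t)+cst$ is maximized at $t=0$. Its derivative vanishes there, so
\begin{equation}\label{e:stein}
E[Ye^{sX}]=-cs\,M(s)\qquad\text{for all }s\in\R.
\end{equation}
Differentiating at $s=0$ gives $c=-\cov(X,Y)$.

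\emph{Step 2: LHS.} Let $\mu_1<\dots<\mu_k$ be the means of $\nu_0$ on its $k$ quantile bins. When $X$ lies in bin $l$, we have $E[Y|X]=-\mu_l/(k-1)$. Hence $c=\sum_l\mu_l^2/(k(k-1))>0$. Also $E[Y|X]$ is bounded, so $E[Ye^{sX}]/M(s)$ is bounded in $s$. This contradicts \eqref{e:stein} and proves (b).

\emph{Step 3: Gaussian copula.} Write $X=q(Z)$ and $Y=q(Z_\rho)$ for scalar normal scores, with $q$ strictly increasing. Here $c>0$ by Theorem \ref{t:gauss} with $m=1$. The function $H(x)=E[Y\one(X\le x)]$ is continuous. For $s<0$, Fubini's theorem and \eqref{e:stein} give $\int e^{sx}H(x)dx=cM(s)$. By uniqueness of Laplace transforms, $f=H/c$ is a density of $\nu_0$.

Let $\Phi_r$ and $\varphi_r$ be the bivariate normal distribution function and density with correlation $r$. Set
\[
p(z,y)=|\rho|^{-1}\int_\rho^0\varphi_r(z,y)\,dr.
\]
This is a positive symmetric density with standard normal marginals. Hoeffding's covariance formula and the identity $\partial_r\Phi_r=\varphi_r$ give
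\[
cf(q(z))=\int[\Phi(z)\Phi(y)-\Phi_\rho(z,y)]\,dq(y)=|\rho|\int p(z,y)\,dq(y)>0.
\]
By the inverse function theorem, $q$ is continuously differentiable with $q'=\varphi/f(q)>0$. With $v=(|\rho|/c)^{1/2}q'$, the last display becomes
\[
\int v(z)v(y)p(z,y)\,dy=\varphi(z).
\]
So $v(z)v(y)p(z,y)$ has the same marginals as $p$. For the bounded function $\tau=\tanh(\log v)$, it follows that
\[
\iint(\tau(z)+\tau(y))\,(v(z)v(y)-1)\,p(z,y)\,dz\,dy=0.
\]
Both factors in parentheses have the sign of $\log v(z)+\log v(y)$. Since $p>0$ and $v$ is continuous, $v(z)v(y)=1$ everywhere. Then $q$ is affine and $\nu_0$ is normal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pooled}]
Sufficiency is Theorem \ref{t:gauss}(c). Conversely, center $\nu$ and suppose $r(\nu)\le0$. For nonzero $a,b$, the Brenier maps $a\one(a'u>s)$ and $b\one(b'u>t)$ give
\[
a'b\cdot\cov\big(\one(a'\xi>s),\one(-b'\xi>t)\big)\le0.
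\]
The covariance is continuous in $b$ because hyperplanes are null sets. A vector orthogonal to $a$ can be approached with either sign of $a'b$, so the covariance vanishes there for all $s,t$. Thus orthogonal projections of $\xi$ are independent.

For orthonormal $a,b$, the variables $a'\xi$ and $b'\xi$ are therefore independent, as are their sum and difference. By the Kac--Bernstein theorem they are normal. Hence $\xi$ is Gaussian. Its orthogonal projections are uncorrelated, so its covariance is a multiple of $I$.
\end{proof}

\subsection{Proofs for Section \ref{s:cube}}

\begin{proof}[Proof of Theorem \ref{t:cube}]
The lower bound is Example \ref{x:square}, padded with zero coordinates. For the upper bound, write $T_1(u)=\nabla f(u)$ and $T_2(u^*)=-\nabla g(u)$ with $f,g$ convex. We may assume both are smooth on the closed cube. Indeed, the Moreau envelopes of $f$ have Lipschitz gradients that are dominated by $|\nabla f|$ and converge to $\nabla f$ almost everywhere, and these envelopes can be mollified.

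We construct a bilinear form that is nonnegative on convex functions and comparable to the variance of the gradient. Let $\Delta_N$ and $\Delta_D$ denote $-d^2/dx^2$ on $[0,1]$ with Neumann and Dirichlet conditions. Their heat kernels satisfy $0\le p_t^D\le p_t^N$. Let $P_t^{ij}$ be the product heat semigroup that is Dirichlet in the coordinates $\{i,j\}$ and Neumann in the others. With inner products taken on the cube, define
\[
\mathcal E(f,g)=\int_0^\infty\sum_{i,j}\langle\partial_{ij}f,P_t^{ij}\partial_{ij}g\rangle\,dt.
\]

\emph{Positivity.} Put $\delta_l=p_t^D(x_l,y_l)/p_t^N(x_l,y_l)\in[0,1]$. The kernel of $P_t^{ij}$ is $K_{ij}\prod_lp_t^N(x_l,y_l)$, where
\[
K=\delta\delta'+\mathrm{diag}(\delta_l-\delta_l^2)\succeq0.
\]
By the Schur product theorem, $\sum_{i,j}K_{ij}\,\partial_{ij}f(x)\,\partial_{ij}g(y)\ge0$. Hence $\mathcal E(f,g)\ge0$ for convex $f,g$.

\emph{Comparison.} Let $c_0=(1-q_0)/2$. We claim that every smooth $f$, convex or not, satisfies
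\begin{equation}\label{e:compare}
c_0\tr\var(\nabla f)\le\mathcal E(f,f)\le\tr\var(\nabla f).
\end{equation}
Fix $i$ and expand $\partial_if=\sum_h\phi_h(x_i)e_h(x_{-i})$ in the orthonormal cosine basis of the other coordinates. The Neumann eigenvalue of $e_h$ is $\lambda=\pi^2|h|^2$. Differentiation carries cosine expansions to sine expansions, which diagonalize the Dirichlet operator. For each $h\ne0$, the terms $j\ne i$ of $\mathcal E$ therefore contribute $\lambda\langle\phi_h,(\lambda+\Delta_D)^{-1}\phi_h\rangle$. The term $j=i$ contributes $\langle\phi_h,\Delta_N(\lambda+\Delta_N)^{-1}\phi_h\rangle$. Their sum is $\langle\phi_h,(I-R_\lambda)\phi_h\rangle$, where
\[
R_\lambda=\lambda\big[(\lambda+\Delta_N)^{-1}-(\lambda+\Delta_D)^{-1}\big].
\]
For $h=0$, the contribution is $\var(\phi_0)$.

Let $\omega=\sqrt\lambda\ge\pi$. For $x\le y$, the Neumann resolvent has kernel $\cosh(\omega x)\cosh(\omega(1-y))/(\omega\sinh\omega)$. The Dirichlet kernel replaces each $\cosh$ by $\sinh$. So $R_\lambda$ has kernel $\omega\cosh(\omega(1-x-y))/\sinh\omega$. It has rank two, with eigenfunctions $\cosh(\omega(x-\frac12))$ and $\sinh(\omega(x-\frac12))$ and eigenvalues $\frac12(1\pm\omega/\sinh\omega)$. Both lie in $[0,1-c_0]$. Since $\var(\partial_if)=\var(\phi_0)+\sum_{h\ne0}\|\phi_h\|^2$, summing over $h$ and $i$ proves \eqref{e:compare}.

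Finally, scale the convex functions $f,g$ so that their gradients have total variance one, and let $r=-\tr\cov(\nabla f,\nabla g)$. Then
\[
c_0(2+2r)\le\mathcal E(f-g,f-g)\le\mathcal E(f+g,f+g)\le2-2r.
\]
Thus $r\le(1-c_0)/(1+c_0)=(1+q_0)/(3-q_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cubeconvex}]
Center $F$. Run the proof of Theorem \ref{t:rescale} with $\rho=0$. Then $\delta(W)$ is a linear weight, so $\delta_*\ge4/5$, and $A(W)=CC'$ for $C=E[T^W(Z)Z']$. For any $\epsilon>0$, this gives a coupling of $D\sim F$ with $Z$ in which all singular values of $E[DZ']$ are at least $\sqrt{4/5}-\epsilon$. After an orthogonal transformation of $Z$, we have $E[D'Z]\ge m(\sqrt{4/5}-\epsilon)$.

Let $U=\Phi(Z)$ and $\tilde U=\sqrt{12}(U-1/2)$ coordinatewise, so that $E[Z'\tilde U]=m\sqrt{3/\pi}$. The vectors $D$, $Z$ and $\tilde U$ all have squared $L^2$ norm $m$. The Brenier map $T$ from the cube maximizes $E[D'\tilde U]$ over all couplings. Let $\alpha$ be the angle between $T(U)$ and $\tilde U$ in $L^2$. The triangle inequality for angles gives, as $\epsilon\to0$,
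\[
\cos\alpha\ge\sqrt{\tfrac45\cdot\tfrac3\pi}-\sqrt{\tfrac15\big(1-\tfrac3\pi\big)}>0.779>\sqrt{3/5}.
\]
For antithetic pairs, $\adisp$ is the share of variance in the odd part of $T$ minus the share in its even part. Since $\tilde U$ is odd, $\adisp\ge2\cos^2\alpha-1\ge1/5$.

For LHS, the univariate coupling operator has eigenvalue $1$ on constants, $\rho$ on centered histograms and $0$ on the rest (CS, Example 5.5). The multivariate operator is its tensor power. Dispersion is thus $1$ on additive centered histograms, at least $\rho$ on products of two or more centered histograms, and $0$ otherwise. The products are orthogonal to linear functions, so they carry at most $2/5$ of the variance of $T$. The angle $\beta$ between $\tilde U$ and the additive histograms has $\sin\beta=1/k$, and $\alpha+\beta<\pi/2$. Their share of the variance of $T$ is therefore at least
\[
\cos^2(\alpha+\beta)=\cos^2\alpha-\sin\beta\sin(2\alpha+\beta)\ge\tfrac35-\tfrac1k.
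\]
Hence $\adisp\ge\frac35-\frac1k-\frac2{5(k-1)}\ge\frac35-\frac2k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rates}]
For a unit vector $a$, the indicator $\one(a'u>t)$ equals $a'T(u)$ for a Brenier map onto $\{0,a\}$. Every halfspace indicator is therefore admissible in the definition of $\mathcal V$.

(a) Let $\mu$ be the empirical measure of the tuple minus the uniform measure, and let $\theta\sim N(0,I_m)$. Since $\mu$ has total mass zero,
\[
E_\theta\int\mu(\{u:\theta'u>t\})^2dt=-\tfrac12\sqrt{2/\pi}\iint|x-y|\,d\mu(x)\,d\mu(y).
\]
The integrand on the left vanishes outside an interval of length $\sum_j|\theta_j|$, whose mean is $m\sqrt{2/\pi}$. Taking expectations over $G$ gives
\[
\frac{\mathcal V(G)}{k}\ge-\frac1{2m}E\iint|x-y|\,d\mu\,d\mu.
\]
Let $M_t=\iint e^{-t|x-y|^2}d\mu\,d\mu$, which is nonnegative by positive definiteness. Dropping all its positive terms except the empirical diagonal gives $M_t\ge1/k-2(\pi/t)^{m/2}$. This is at least $1/(2k)$ for $t\ge\pi(4k)^{2/m}$. Since $|x|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-t|x|^2})t^{-3/2}dt$,
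\[
-\iint|x-y|\,d\mu\,d\mu=\frac1{2\sqrt\pi}\int_0^\infty M_t\,t^{-3/2}dt\ge\frac{(4k)^{-1/m}}{2\pi k}.
\]
Combining the last two displays proves (a).

(b) The potential can be taken finite on $\R^m$, with gradient in the convex hull of the support of $F$. After mollifying, we may assume $T$ is smooth with range of diameter at most one. The quantity to bound is the average within-cell variance of $\phi\circ T$. Let $U^{(j)}$ redraw coordinate $j$ of $U$ within its cell. The Efron--Stein inequality and the diameter bound show that this quantity is at most
\[
\frac12\sum_jE|T(U)-T(U^{(j)})|\le\frac1{4\ell}\sum_j\int|\partial_jT|\le\frac{\sqrt m}{4\ell}\int\tr\nabla T\le\frac{m^{3/2}}{4\ell}.
\]
The first inequality holds because two independent points of an interval fall on opposite sides of a given point with probability at most $1/2$. The second uses Cauchy--Schwarz and $|\nabla T|\le\tr\nabla T$, which holds since $\nabla T\succeq0$. The third uses $\int\partial_jT_j\le1$.

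(c) The function $\one(u_1+u_2>1)$ has variance $1/4$, and each of its two main effects has variance $1/12$. The interaction has variance $1/12$ and lies in eigenspaces with dispersion $\rho$ or $0$. Hence $\mathcal V(G)\ge1/12$.

(d) For the lattice $\{iz/k+S\bmod1\}_{i=1}^k$ with uniform shift $S$, Parseval's identity gives
\[
\var\Big(k^{-1}\sum_if(U_i)\Big)=\sum_{h\in\mathbb Z^m\setminus\{0\}:\ k\mid h'z}|\hat f(h)|^2.
\]
By the pigeonhole principle, one such $h$ has all entries at most $k^{1/m}$ in absolute value. The variable $Y=\sum_jh_j(U_j-1/2)$, for $U$ uniform on the cube, is symmetric and unimodal with variance $\sigma^2=|h|^2/12$. Gauss's inequality states that $P(|Y|\le a)\ge a/(\sqrt3\sigma)$ for $a\le2\sigma/\sqrt3$. Hence $P(|Y|\le1/4)\ge1/(2|h|)$.

Both $\cos(2\pi y)$ and the density of $Y$ are nonincreasing on $[0,1/4]$. By Chebyshev's integral inequality,
\[
E[\cos(2\pi Y)\one(|Y|\le1/4)]\ge\frac2\pi P(|Y|\le1/4)\ge\frac1{\pi|h|}.
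\]
The indicator here is the difference of $\one(Y>-1/4)$ and $\one(Y>1/4)$ almost surely. One of these two halfspace indicators therefore has $|\hat f(h)|\ge1/(2\pi|h|)$. Counting both $h$ and $-h$ gives $\mathcal V(G)\ge k/(2\pi^2|h|^2)\ge k^{1-2/m}/(2\pi^2m)$.
\end{proof}

\end{document}
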